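\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{exform}{Example}

\newcommand{\ProofEnd}{\hfill\mbox{$\Box$}\par\vspace{8pt}}
\newcommand{\eff}{\texttt{eff}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\bbC}{\mathfrak{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ccP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{\bf A Short Proof of Coverage for Distributionally Robust Regularization of Sparse Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
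Sparse learning models are often trained by mixed-integer convex programming. Dash, Ghosh, Gon\c calves and Squillante showed that a distributionally robust version of such a program, with radius set by a $\chi^2$ quantile, gives an asymptotic upper confidence bound on the true optimal loss. We prove their theorem, with the same constants and under weaker assumptions, using one orthogonal projection and the subgradient inequality. The only limit theorems needed are the law of large numbers and the central limit theorem. For ensembles of rulesets, the weaker assumptions hold under every data distribution.
\end{abstract}

\section{Introduction}\label{intro}

A model with few components is easier for people to understand, and integer variables allow a training problem to limit the number of components directly. With this motivation, \citet{dggs} study stochastic programs of the form
\begin{equation}\label{base}
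L^\ast_\dagger := \inf_{v,w}\; L(v,w), \qquad \text{s.t.}\quad g_j(v,w)\le 0,\; j\in[J];\quad v\in\Real^d,\; w\in\cW\subseteq\Ints^p,
\end{equation}
where $L(v,w):=\ex_{\xi\sim P^\dagger}\, l(v,w,\xi)$ is the expected loss under an unknown distribution $P^\dagger$. The set $\cW$ collects the constraints that involve $w$ alone, such as a sparsity budget.

\begin{exform}\label{ex:class}
\emph{Binary Classification.} Let $\cH=\{h_k\}$ be a finite family of classifiers with costs $c(h_k)$. An ensemble $\sum_k v_kh_k$ of cost at most $\bbC$ is described by
\[
\textstyle \sum_k v_k=1,\qquad 0\le v_k\le w_k,\qquad \cW=\big\{w\in\{0,1\}^{\cH} : \sum_k w_k\,c(h_k)\le\bbC\big\}.
\]
\end{exform}

Given independent samples $\xi_1,\ldots,\xi_N$ from $P^\dagger$, distributionally robust optimization (DRO) replaces the unknown expectation by a worst case over probability mass functions (pmfs) on the sample. The pmfs range over the Kullback--Leibler ball
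\[
\ccP(\rho):=\Big\{P\in\Real^N : P>0,\;\; \ones^\top P=1,\;\; -\frac1N\sum_n\log(NP_n)\le\rho\Big\},
\]
and the robust loss and robust optimal value are
\begin{equation}\label{rob}
R(v,w):=\max_{P\in\ccP(\rho)}\ex_P\, l(v,w,\xi),\qquad R^\ast:=\inf\{R(v,w) : (v,w)\text{ feasible in \eqref{base}}\}.
\end{equation}
Theorem~1 of \citet{dggs} prescribes a radius of order $1/N$ for which $R^\ast\ge L^\ast_\dagger$ with asymptotic probability at least $1-\alpha$.

Their proof adapts that of \citet{lz17}. For each $w$, it forms the profile likelihood of the Karush--Kuhn--Tucker (KKT) system and invokes the empirical likelihood theorem \citep[Theorem~3.2]{owen01}. It then passes through uniform convergence of the reweighted objectives, convergence of their minimizers, and the minimax theorem. \citet[Assumption~2]{lz17} already note that uniform convergence can be skipped when first-order conditions characterize optimality in every reweighted problem. That is the shortest earlier route we know, and it leaves the main work to the empirical likelihood theorem. The usual proof of that theorem places the true mean in the convex hull of the sample, expresses the optimal weights through an implicitly defined Lagrange multiplier, bounds and linearizes this multiplier, and expands the likelihood. A different approach, due to \citet{dgn21}, obtains exact coverage for compact problems with a unique solution, by means of uniform variance expansions and Hadamard differentiability.

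\subsection{Our Contributions.}

Section~\ref{sec:dro} gives a short and complete proof of the theorem. Coverage needs only one suitable pmf for each $w$, and we write it down: regress the all-ones vector on the centered losses and subgradients at the true optimum, and normalize the residual. Orthogonality shows both that this pmf reproduces the true means and that its divergence is small (Lemma~\ref{lem:proj}). The subgradient inequality then bounds the robust loss at all feasible $v$ at once. No profile likelihood, Lagrange multiplier, uniform convergence or minimax theorem appears. As a result we can drop the Slater, Lipschitz, uniqueness, stability and uniform convergence hypotheses. Section~\ref{sec:rules} uses this freedom to treat ruleset ensembles with no condition on $P^\dagger$.

The ingredients have precedents, and our contribution is the reduction of the whole theorem to them. Matching the loss and its gradient is the idea of \citet{lz17}, and the union bound over $\cW$ is that of \citet{dggs}. \citet{gjn17} bound sample optimal values using first-order information at a single true minimizer. Our weights are the Euclidean likelihood weights of \citet{owen91}; see also the implied probabilities of \citet{bb93}. \citet[proof of Lemma~1]{nam26} uses such weights as a feasible point in one half of a two-sided asymptotic expansion. Lemma~\ref{lem:proj} is a nonasymptotic form of that step, based on the projection view of Hotelling's statistic \citep{ee70}. The $\chi^2$ tail bound, which we also prove, is due to \citet{lm00}.

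\medskip
\textbf{Notation.} We write $[J]=\{1,\ldots,J\}$, $\ones$ for the all-ones vector, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Expectation under $P^\dagger$ is $\ex_\dagger$, and $\ex_P f=\sum_nP_nf(\xi_n)$ for a pmf $P$. The symbol $\chi^2_m$ denotes a chi-squared variable with $m$ degrees of freedom, and $\chi^2_{m,\beta}$ its $\beta$-quantile.

\section{Distributionally Robust Regularization}\label{sec:dro}

We first state our assumptions and check that they follow from those of \citet{dggs}. We then construct a pmf with prescribed means (Lemma~\ref{lem:proj}), bound the probability that it falls outside the ball (Proposition~\ref{prop:match}), and deduce Theorem~\ref{thm:main}.

\begin{assumption}\label{asm:finite}
The set $\cW$ is finite and nonempty.
\end{assumption}

A choice of $w$ may force some coordinates of $v$ to take fixed values. We discard these, regard $v$ as a point of $\Real^{d(w)}$, and put
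\[
\cV(w):=\{v\in\Real^{d(w)} : g_j(v,w)\le0,\; j\in[J]\},\qquad D_\eff:=\max_{w\in\cW}d(w).
\]

\begin{assumption}\label{asm:cvx}
For each $w\in\cW$ with $\cV(w)\ne\varnothing$, the loss $l(\cdot,w,\xi)$ is convex on $\Real^{d(w)}$. Moreover, there are a point $v_w\in\cV(w)$ and a measurable choice $G_w(\xi)$ of subgradient of $l(\cdot,w,\xi)$ at $v_w$ such that:\\
(A) the vector $X(w):=\big(G_w(\xi),\,l(v_w,w,\xi)\big)\in\Real^{d(w)+1}$ has finite second moments under $P^\dagger$;\\
(B) $(\ex_\dagger G_w)^\top(v-v_w)\ge0$ for all $v\in\cV(w)$.
\end{assumption}

Here the subgradient property means that
\begin{equation}\label{subgrad}
l(v,w,\xi)\;\ge\; l(v_w,w,\xi)+G_w(\xi)^\top(v-v_w)\qquad\text{for all }v\in\Real^{d(w)}.
\end{equation}

Assumption~\ref{asm:finite} is also the first assumption of \citet{dggs}. Their Assumption~2 makes the loss and $\cV(w)$ convex and $L(\cdot,w)$ differentiable. Their Assumption~3(C) provides a minimizer $v_w$ of $L(\cdot,w)$ over $\cV(w)$. Their Assumption~3(D) requires this same vector $X(w)$ to have a covariance matrix, which gives (A). Taking expectations in \eqref{subgrad} shows that $\ex_\dagger G_w$ is a subgradient of $L(\cdot,w)$ at $v_w$, so it equals the gradient. Then (B) holds because the derivative at a minimizer in a feasible direction is nonnegative. Thus their hypotheses imply ours.

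The main step is deterministic.

\begin{lemma}\label{lem:proj}
Let $z_1,\ldots,z_N\in\Real^\tau$, and let $u\in\Real^N$ be the orthogonal projection of $\ones$ onto the column space of the matrix with rows $z_n^\top$. If $\|u\|_\infty<1$, then $P:=(\ones-u)/(N-|u|^2)$ is a positive pmf with
\[
\sum_nP_nz_n=0\qquad\text{and}\qquad -2\sum_n\log(NP_n)\;\le\;\frac{|u|^2}{1-\|u\|_\infty}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:proj}.}
The vector $\ones-u$ has positive entries. It is orthogonal to $u$, so $\sum_nu_n=|u|^2$ and $P$ is a positive pmf. It is also orthogonal to every column, so $\sum_nP_nz_n=0$. Since $N\log(1-|u|^2/N)\le-|u|^2=-\sum_nu_n$, we have
\begin{align*}
-\sum_n\log(NP_n)&=N\log\Big(1-\frac{|u|^2}{N}\Big)-\sum_n\log(1-u_n)\\
&\le\sum_n\big(-u_n-\log(1-u_n)\big)\;=\;\sum_n\sum_{k\ge2}\frac{u_n^k}{k}\;\le\;\frac{|u|^2}{2(1-\|u\|_\infty)},
\end{align*}
where the last step sums a geometric series. \ProofEnd

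For a random sample, $|u|^2$ is asymptotically chi-squared and $\|u\|_\infty$ is negligible. This yields the one direction of the empirical likelihood theorem that matters for coverage.

\begin{proposition}\label{prop:match}
Let $X=X(\xi)$ be a random vector of dimension at most $m$ with finite second moments, and let $q>0$. Then
\[
\limsup_{N\to\infty}\;\pr\Big(\text{no }P\in\ccP\big(\tfrac q{2N}\big)\text{ satisfies }\ex_PX=\ex_\dagger X\Big)\;\le\;\pr(\chi^2_m\ge q).
\]
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:match}.}
Let $\tau\le m$ be the rank of the covariance matrix of $X$. If $\tau=0$, the uniform pmf works almost surely. Otherwise, diagonalize the covariance to write $X=\ex_\dagger X+BZ$ almost surely, where $B$ is a fixed matrix and $Z=Z(\xi)\in\Real^\tau$ has mean zero and covariance $I$. Put
\[
z_n:=Z(\xi_n),\qquad s:=\frac1{\sqrt N}\sum_nz_n,\qquad S:=\frac1N\sum_nz_nz_n^\top .
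\]
The central limit theorem gives $s\Rightarrow\mathcal N(0,I)$, and the law of large numbers gives $S\to I$ in probability. With probability tending to one, $S$ is therefore invertible, and the projection in Lemma~\ref{lem:proj} is given by the least-squares formulas
\[
u_n=\frac{z_n^\top S^{-1}s}{\sqrt N},\qquad |u|^2=s^\top S^{-1}s.
\]
Hence $|u|^2\Rightarrow\chi^2_\tau$. Also $\|u\|_\infty\to0$ in probability, because $S^{-1}s$ is bounded in probability and, for each $\epsilon>0$,
\[
\pr\Big(\max_n|z_n|>\epsilon\sqrt N\Big)\;\le\; N\,\pr\big(|Z|>\epsilon\sqrt N\big)\;\le\;\epsilon^{-2}\,\ex_\dagger\big[|Z|^2;\,|Z|>\epsilon\sqrt N\big]\;\to\;0.
\]
Lemma~\ref{lem:proj} supplies the required pmf whenever $|u|^2+q\|u\|_\infty<q$. The probability that this inequality fails tends to $\pr(\chi^2_\tau\ge q)\le\pr(\chi^2_m\ge q)$. \ProofEnd

We can now prove Theorem~1 of \citet{dggs}.

\begin{theorem}\label{thm:main}
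Suppose that Assumptions~\ref{asm:finite} and~\ref{asm:cvx} hold. For $\alpha\in(0,1)$, put $\tilde\alpha=\alpha/|\cW|$ and $\rho=\chi^2_{D_\eff+1,1-\tilde\alpha}/(2N)$. Then
\begin{itemize}
\item[(i)] $\displaystyle\rho\le\frac1{2N}\bigg(D_\eff+1+2\log\frac{|\cW|}{\alpha}+2\sqrt{(D_\eff+1)\log\frac{|\cW|}{\alpha}}\;\bigg)$, and
\item[(ii)] $\displaystyle\limsup_{N\to\infty}\pr\big(L^\ast_\dagger>R^\ast\big)\le\alpha$.
\end{itemize}
\end{theorem}

Part (i) concerns only the $\chi^2$ distribution. It rests on the following inequality of \citet{lm00}.

\begin{lemma}\label{lem:chi}
For every integer $m\ge1$ and every $x>0$, we have $\pr(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:chi}.}
The threshold equals $my$, where $y=1+t+t^2/2\le e^t$ and $t=2\sqrt{x/m}$. For $\theta=(1-1/y)/2\in(0,1/2)$ we have $\ex\, e^{\theta\chi^2_m}=(1-2\theta)^{-m/2}=y^{m/2}$. Markov's inequality bounds the probability by $(ye^{1-y})^{m/2}\le e^{-mt^2/4}=e^{-x}$. \ProofEnd

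\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $m=D_\eff+1$. Lemma~\ref{lem:chi} with $x=\log(1/\tilde\alpha)$ gives (i).

For (ii), fix $w$ with $\cV(w)\neq\varnothing$, and suppose that some $P\in\ccP(\rho)$ satisfies $\ex_PX(w)=\ex_\dagger X(w)$. Averaging \eqref{subgrad} under $P$ and using Assumption~\ref{asm:cvx}(B), we obtain for every $v\in\cV(w)$
\[
R(v,w)\;\ge\;\ex_P\,l(v,w,\xi)\;\ge\; L(v_w,w)+(\ex_\dagger G_w)^\top(v-v_w)\;\ge\; L(v_w,w)\;\ge\; L^\ast_\dagger .
\]
So $R^\ast<L^\ast_\dagger$ can occur only if some such $w$ has no matching pmf. By Proposition~\ref{prop:match} with $q=\chi^2_{m,1-\tilde\alpha}$ and a union bound, the probability of this event has limit superior at most $|\cW|\,\tilde\alpha=\alpha$. \ProofEnd

The proof applies unchanged if $D_\eff$ is replaced by any larger integer.

The remaining probabilistic step, matching a vector of means, is inherent in the theorem. Take $|\cW|=1$ and the loss $|v|^2+v^\top\xi$ on the unit ball of $\Real^d$, with $\xi$ bounded and of mean zero, so that $L^\ast_\dagger=0$. If no $P\in\ccP(\rho)$ has $\ex_P\xi=0$, separation gives a unit vector $a$ with $\max_{P\in\ccP(\rho)}a^\top\ex_P\xi<0$. A small positive multiple of $a$ then has negative robust loss. In this example, coverage holds exactly when the ball contains a pmf that matches all $d$ means.

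\section{Sparse Ruleset Classification}\label{sec:rules}

\citet{dggs} apply their theorem to Example~\ref{ex:class} with data $\xi=(x,y)\in\{0,1\}^\ell\times\{0,1\}$. A \emph{rule} is a conjunction of literals, each of the form $x^j=0$ or $x^j=1$, and its cost is one more than its number of literals. A \emph{ruleset} is a disjunction of one or more rules, and its cost is the sum of their costs. The family $\cH$ consists of the rulesets of cost at most a positive integer $\bbC$, and the loss is
\[
l(v,\xi)=\max\Big\{0,\;(1-2y)\Big(2\sum_kv_kh_k(x)-1\Big)\Big\}.
\]
Since $\xi$ takes finitely many values, the expected loss is piecewise linear. It need not be differentiable or have a unique minimizer. Assumption~\ref{asm:cvx} asks for neither property, so we obtain Theorem~2 of \citet{dggs} for all data distributions.

\begin{theorem}\label{thm:rules}
In the ruleset problem, let $P^\dagger$ be arbitrary. For $\alpha\in(0,1)$, put $\tilde\alpha=\alpha/|\cW|$ and $\rho=\chi^2_{\bbC+1,1-\tilde\alpha}/(2N)$. Then
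\[
\text{(a)}\;\;\rho\le\frac{2(\bbC+1)+3\bbC\log(2\ell+3)+3\log(1/\alpha)}{2N},\qquad\text{(b)}\;\;\limsup_{N\to\infty}\pr(L^\ast_\dagger>R^\ast)\le\alpha.
\]
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:rules}.}
The set $\cV(0)$ is empty. For $w\ne0$, the set $\cV(w)$ is the unit simplex in $d(w)=\sum_kw_k\le\bbC$ coordinates, so $L(\cdot,w)$ has a minimizer $v_w$ on it. We use two standard facts about finite convex functions on Euclidean space \citep[Theorems~27.4 and~23.8]{rock70}. First, at a minimizer $v_w$ over a convex set, some subgradient $\gamma$ satisfies $\gamma^\top(v-v_w)\ge0$ throughout the set. Second, the subdifferential of a finite sum is the sum of the subdifferentials. Applied to $L(\cdot,w)=\sum_\xi P^\dagger(\xi)\,l(\cdot,\xi)$, they give subgradients $G_w(\xi)$ with $\ex_\dagger G_w=\gamma$. This is Assumption~\ref{asm:cvx}(B), and (A) holds because the support is finite. Theorem~\ref{thm:main}, with $\bbC$ in place of $D_\eff$, gives (b).

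To count $\cW$, write out the selected rulesets literal by literal. End each rule with a comma, or with a semicolon if it is the last rule of its ruleset. The resulting word determines $w$, and its length is the total cost. Padding with blanks to length $\bbC$ shows that $|\cW|\le(2\ell+3)^{\bbC}$. Now (a) follows from Theorem~\ref{thm:main}(i) and the inequality $2\sqrt{ab}\le a+b$. \ProofEnd

\end{document}
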